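# Critical Step-Size of the Alternating Direction Method of Multipliers for Indefinite Quadratic Programs with Equalities and Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*— **For a quadratic program (QP) with linear equalities and bounds, Raghunathan and Di Cairano select the step-size of the alternating direction method of multipliers (ADMM) as $\sqrt{\lambda_{\min}\lambda_{\max}}$, computed from the reduced Hessian. We ask what becomes of this formula when $\lambda_{\min}$ is negative, and find that it turns into a stability boundary. Consider the feasible QPs with finite optimal value whose reduced Hessian has spectrum in $[-\sigma,L]$ and whose constraints have condition number $\chi$. Let $\beta_c$ be the least number above which every constant step-size makes ADMM converge on all of them, from every initial point. We prove that $\beta_c=\chi\sqrt{\sigma L}$ whenever $L\ge4\chi^2\sigma$. For $\chi\ge3$ we prove that $\beta_c=\max\{\chi^2\sigma,\chi\sqrt{\sigma L}\}$, except possibly when $|L/\sigma-\chi^2|<1$, where the error of this formula is at most $\sigma/3$. For $\chi<3$ the formula is correct within a factor of two. Above our upper bounds the iterates converge R-linearly to a KKT point, without any constraint qualification. For model predictive control with input bounds only, $\chi$ is determined by the input-to-state gain of the plant.**

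## I. Introduction

ADMM is widely used for QPs, and in particular for those of Model Predictive Control (MPC), because each iteration needs only a linear solve and a projection. On solvable convex QPs it converges for every step-size $\beta>0$, so the choice of $\beta$ is a question of speed [3], [4]. Raghunathan and Di Cairano [1] split the QP into an equality constrained problem and a projection onto the bounds. Assuming that the reduced Hessian $\tilde Q$ is positive definite, they propose
$$\beta^*=\sqrt{\lambda_{\min}(\tilde Q)\,\lambda_{\max}(\tilde Q)}.$$
Their rate analysis is completed in [2], under the linear independence constraint qualification (LICQ).

Positive definiteness can fail in economic MPC and in sequential quadratic programming with exact Hessians. The iteration of [1] remains well defined for $\beta>-\lambda_{\min}(\tilde Q)$, but the standard global theory of nonconvex ADMM [5]–[8] does not cover it. That theory needs one block with a Lipschitz gradient, whereas here both blocks contain constraints. Zhang and Luo [9], [10] handle polyhedral constraints by changing the algorithm, adding a smoothed proximal center and a small dual step. For the unmodified method, Xie, Yang and Li [11] prove local convergence for sufficiently large $\beta$, under a second-order condition and conditions on the trajectory.

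In this paper we determine how large the step-size must be for the iteration of [1] to converge globally. If $\tilde Q$ has spectrum in $[-\sigma,L]$ and the constraints have condition number $\chi$, the worst-case threshold is
$$\max\{\chi^2\sigma,\ \chi\sqrt{\sigma L}\}.$$
This is exact when $L\ge4\chi^2\sigma$, and also when $\chi\ge3$ and $|L/\sigma-\chi^2|\ge1$. It is always correct within a factor of two. The second term is $\chi$ times the modulus of the now imaginary $\beta^*$. Thus positive curvature can destabilize ADMM, and no rule based only on the constraints and the negative curvature is safe.

The main difficulty is the component of the residual in the range of $A^T$. It is left uncontrolled in [1], and [2] bounds it through an angle that is positive under LICQ. We show that the angle inequality survives without LICQ, with the worst-case angle, once a telescoping duality gap is added. Adding a dual gap to a merit function is an idea of [9], [10], where the gap is that of a proximal subproblem. Ours is the gap of a linear program. We combine it with inequalities of Zames–Falb type [12], following the frequency-domain approach to algorithms in [13], [14].

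Section II states the problem and Section III the algorithm. Section IV gives a convergence criterion. Section V derives the critical step-size from this criterion and from matching counterexamples. Section VI treats MPC, and Section VII lists what remains open.

*Notation:* $\|\cdot\|$ is the 2-norm of a vector, matrix or sequence. $Z_S$ consists of the rows of $Z$ indexed by $S$, and $\mathbb P_{\mathcal Y}$ is the projection onto $\mathcal Y$. As in [1], $\lambda\perp w\in\mathcal Y$ means that $w\in\mathcal Y$ and $\lambda^T(x-w)\ge0$ for all $x\in\mathcal Y$. For sequences indexed by $\mathbb Z$ we put $\langle a,c\rangle=\sum_k(a^k)^Tc^k$ and $(\delta a)^k=a^k-a^{k-1}$. The Fourier symbol $1-\exp(-\mathrm i\omega)$ of this difference is also written $\delta$, and
$$\theta:=|\delta|^2=2\operatorname{Re}\delta\in[0,4].$$

## II. QP Formulation

Consider
$$\min_y\ f(y):=\tfrac12y^TQy+q^Ty\quad\text{s.t.}\quad Ay=b,\ \ y\in\mathcal Y,\tag{1}$$
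where $Q$ is symmetric, $A\in\mathbb R^{m\times n}$ with $m<n$, and $\mathcal Y$ is a product of closed, possibly unbounded, intervals. Only the coordinates in a given set $\mathcal I$ may have finite bounds. Let $R$ and $Z$ be orthonormal bases of the range of $A^T$ and the null space of $A$, and let $\tilde Q=Z^TQZ$.

*Assumption 1:* Problem (1) has a feasible point and a finite infimum $f^*$.

*Assumption 2:* $A$ has full row rank and $Z_{\mathcal I}$ has full column rank.

*Assumption 3:* $-\sigma I\preceq\tilde Q\preceq LI$, where $\sigma>0$ and $L\ge0$.

The condition on $Z_{\mathcal I}$ can always be met by taking $\mathcal I=\{1,\dots,n\}$. Call $S\subseteq\mathcal I$ *regular* if $Z_S$ is square and nonsingular, and define
$$\chi=\max_{S\text{ regular}}\|Z_S^{-1}\|\ge1,\qquad\tau=\sqrt{\chi^2-1}.\tag{2}$$
For $\mathcal I=\{1,\dots,n\}$, $\chi$ is the Dikin–Stewart–Todd condition number of the null space of $A$ [15], [16].

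A point $y$ is a KKT point of (1), with multiplier $\lambda$, if
$$Ay=b,\qquad Z^T(Qy+q-\lambda)=0,\qquad\lambda\perp y\in\mathcal Y.\tag{3}$$
Since (1) may be nonconvex, a KKT point need not be a minimizer.

## III. ADMM Algorithm

For $\beta>\sigma$, the iteration of [1] with scaled multipliers is
$$\begin{aligned}y^{k+1}&=\arg\min_y\{f(y)+\tfrac\beta2\|y-w^k-\lambda^k\|^2:\ Ay=b\},\\ w^{k+1}&=\mathbb P_{\mathcal Y}(y^{k+1}-\lambda^k),\\ \lambda^{k+1}&=\lambda^k+w^{k+1}-y^{k+1}.\end{aligned}\tag{4}$$

For the analysis we move the origin to a feasible point, so that $b=0$ and $0\in\mathcal Y$, and we divide $f$ by $\beta$. The step-size then becomes one and the reduced Hessian becomes $H=\tilde Q/\beta$. Put
$$r^k=\lambda^k-\lambda^{k-1}=w^k-y^k,\qquad s^k=w^k-w^{k-1},\qquad\varepsilon_k=\|(r^k,s^k)\|,$$
and let $\psi(c)=\inf_{x\in\mathcal Y}c^Tx$. The optimality conditions of (4) are, for $k\ge1$,
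$$w^k\in\mathcal Y,\qquad(\lambda^k)^Tw^k=\psi(\lambda^k),\tag{5}$$
$$R^Tw^k=R^Tr^k,\tag{6}$$
$$Z^T(\lambda^k-s^k)=HZ^T(w^k-r^k)+Z^Tq.\tag{7}$$
In particular, $\lambda^k$ is supported on $\mathcal I$, and the fixed points of (4) are the KKT pairs. Define the merit function
$$F(w,\lambda)=f(ZZ^Tw)+\lambda^TRR^Tw,\qquad F_k=F(w^k,\lambda^k).$$
We say that *the bounds are finite* if every coordinate in $\mathcal I$ has two finite bounds.

*Lemma 1:* Suppose Assumptions 1 and 2 hold, the bounds are finite, and
$$H\succ-\min\{\tfrac12,\chi^{-2}\}I.\tag{8}$$
Then $w^k$, $\varepsilon_k$ and $Z^T\lambda^k$ are bounded.

*Proof:* Let $E$ be the coordinate projector onto $\mathcal I$ and let $W=Z^TEZ$, so that $\chi^{-2}I\preceq W\preceq I$. Put $\xi^k=Z^Ty^k$ and $g^k=Z^TEw^k$. The sequence $g^k$ is bounded. For $k\ge2$ we have $r^k=Er^k$, and hence
$$Z^Tr^k=g^k-W\xi^k,\qquad Z^Tw^k=g^k+(I-W)\xi^k.$$
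Differencing (7) gives, for $k\ge4$,
$$(I+H)\xi^k-(H+2I-2W)\xi^{k-1}+(I-W)\xi^{k-2}=2g^{k-1}-g^{k-2}.$$
Each characteristic root of this recurrence is a root of
$$(1+h)z^2-(h+2-2p)z+(1-p),$$
where $h$ and $p$ are Rayleigh quotients of $H$ and $W$. By (8), $0\le1-p<1+h$, and the values $p$ and $4+2h-3p$ of this polynomial at $z=\pm1$ are positive. Its roots therefore lie in the open unit disk. Hence $\xi^k$ is bounded, and so are $y^k$, $w^k$ and $\varepsilon_k$. Equation (7) then bounds $Z^T\lambda^k$. ∎

The next lemma follows the error bound argument of Luo and Tseng [17].

*Lemma 2:* Suppose $\varepsilon_k\to0$. Then there are a number $\bar f\ge f^*$ and feasible points $\hat w^k$ such that, for large $k$,
$$F_k=\bar f+O(\varepsilon_k^2),\qquad(\lambda^k)^T(\hat w^k-w^k)=O(\varepsilon_k^2).$$

*Proof:* Robinson's theorem [18] concerns a multifunction $\mathcal F$ whose graph is a finite union of polyhedra. It states that, for small $v$, every point of $\mathcal F(v)$ is within $O(\|v\|)$ of a point of $\mathcal F(0)$. The update map $T$ of $(w,\lambda)$ is piecewise affine, so the theorem applies to $(I-T)^{-1}$. For large $k$ it gives a KKT pair $(\hat w^k,\hat\lambda^k)$ within $O(\varepsilon_k)$ of $(w^k,\lambda^k)$.

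The numbers $(\hat\lambda^k)^T(w^k-\hat w^k)$ and $(\lambda^k)^T(\hat w^k-w^k)$ are nonnegative and their sum is $O(\varepsilon_k^2)$, so each is $O(\varepsilon_k^2)$. The quadratic function $F$ has gradient $(\hat\lambda^k,0)$ at the KKT pair. Thus $F_k=f(\hat w^k)+O(\varepsilon_k^2)$.

For any two KKT pairs,
$$f(w')-f(w)=\tfrac12(\lambda+\lambda')^T(w'-w),\qquad\lambda^T(w'-w)\ge0\ge\lambda'^T(w'-w).$$
The difference vanishes if the same bounds are active at $w$ and $w'$, so $f$ takes finitely many values at KKT points. In all cases its modulus is at most $\frac12\|\lambda'-\lambda\|\|w'-w\|$. Hence $f(\hat w^{k+1})-f(\hat w^k)\to0$, and $f(\hat w^k)$ is eventually constant. ∎

### A. Comparison with the Step-size Conditions in [8] and [19]

Without equality constraints, $\chi=1$ and (4) is Douglas–Rachford splitting with one smooth term. The condition of [8] is then $\beta>\max\{2\sigma,L\}$, and it is tight when the second term may be nonconvex. Theorem 4 below gives $\max\{2\sigma,\sqrt{\sigma L}\}$ when that term is the indicator of a box. A geometric mean of curvatures also appears in the sufficient condition of Bayram and Selesnick [19]. There one term is smooth and the sum of the two terms is convex. Neither property is assumed here.

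## IV. Convergence of Algorithm

Assumptions 1 and 2 are in force in this section. The argument has four steps:

- a duality gap controls the range space component of $r^k$;
- condition (5) gives quadratic inequalities for the iterates and their moving averages;
- a combination of these inequalities that is positive at every frequency makes $\sum\varepsilon_k^2$ finite;
- Lemma 2 turns summability into a linear rate.

In Lemmas 3–5 the bounds are assumed finite. The feasible set is then compact, by Assumption 2. For $c$ supported on $\mathcal I$, define the continuous function
$$\Gamma(c)=\min\{c^Tx:\ x\in\mathcal Y,\ Ax=0\}-\psi(c).$$
By (5),
$$0\le\Gamma(\lambda^k)\le(\lambda^k)^T(x-w^k)\quad\text{for every feasible }x.\tag{9}$$

*Lemma 3:* Let $c,c'$ be supported on $\mathcal I$, let $u=c'-c$, and let $x\in\mathcal Y$. Then
$$\Gamma(c')-\Gamma(c)\le c'^Tx-\psi(c')-(R^Tu)^TR^Tx+\tau\|Z^Tu\|\|R^Tx\|.$$

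*Proof:* For $(\mu,\nu)\in[0,1]^2$ let
$$V(\mu,\nu)=\min\{(c+\nu u)^Tz:\ z\in\mathcal Y,\ R^Tz=\mu R^Tx\}.$$
The feasible set is compact and contains $\mu x$, so this linear program has an optimal basis. Such a basis consists of a regular set $S$ and a choice of one bound for each $i\in S$, with two properties:

- the point determined by these bounds and $R^Tz=\mu R^Tx$ lies in $\mathcal Y$;
- the reduced costs $Z_S^{-T}Z^T(c+\nu u)$ have the signs required by these bounds.

The first property holds on a closed interval of $\mu$, and the second on a closed interval of $\nu$. The square is therefore covered by finitely many rectangles, on each of which
$$V(\mu,\nu)=(c+\nu u)^T(z_0+\mu p),\qquad p_S=0,\quad R^Tp=R^Tx.$$
Here $Z^Tp=-Z_S^{-1}R_SR^Tx$. Since $Z_SZ_S^T+R_SR_S^T=I$, we have $\|Z_S^{-1}R_S\|^2=\|Z_S^{-1}\|^2-1\le\tau^2$. Hence
$$u^Tp\ge(R^Tu)^TR^Tx-\tau\|Z^Tu\|\|R^Tx\|.\tag{10}$$

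Extend the sides of the rectangles to a grid. Each cell lies in one of the rectangles, so the mixed difference of $V$ over the cell is its area times the corresponding $u^Tp$. Summing over the cells shows that
$$V(1,1)-V(1,0)-V(0,1)+V(0,0)$$
is at least the right side of (10). The claim follows from $V(1,1)\le c'^Tx$, $V(1,0)\ge\psi(c)$, $V(0,1)=\Gamma(c')+\psi(c')$ and $V(0,0)=\Gamma(c)+\psi(c)$. ∎

For $k\ge2$, the choice $c=\lambda^{k-1}$, $c'=\lambda^k$, $x=w^k$ gives
$$\|r^k\|^2\le\chi^2\|Z^Tr^k\|^2+2\Gamma(\lambda^{k-1})-2\Gamma(\lambda^k).$$
Apart from the telescoping terms, this is the inequality that holds when $r^k$ is supported on a regular set.

To obtain sharp constants we also use moving averages. Fix $1\le J<K$. Let $(\check w^k,\check\lambda^k)$, $k\in\mathbb Z$, equal $(w^k,\lambda^k)$ for $J\le k\le K$, and be constant for $k\le J$ and for $k\ge K$. For $t\in\{0,1\}$ define
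$$\bar w^k=\frac{t\bar w^{k-1}+\check w^k}{1+t},\qquad\bar w^k=w^J\ \text{ for }k\le J,$$
and define $\bar\lambda$ in the same way. Thus $\check w=(1+t\delta)\bar w$ and $\bar w^k\in\mathcal Y$. The differences $\bar r=\delta\bar\lambda$ and $\bar s=\delta\bar w$ vanish for $k\le J$, and they at least halve at each step after $K$. Put
$$\begin{aligned}P_0&=\langle\bar r,\bar s\rangle,&\Omega_0&=\langle\bar\lambda-\tfrac12\bar r,\bar s\rangle,\\ P_1&=\langle\delta\bar r,\delta\bar s\rangle,&\Omega_1&=\langle\bar r-\tfrac12\delta\bar r,\delta\bar s\rangle,\end{aligned}$$
and $G_k=(\bar\lambda^k)^T\bar w^k-\psi(\bar\lambda^k)\ge0$.

*Lemma 4:* The following hold:

(i) $|\Omega_0+2t\Omega_1|\le-\frac12(P_0+2tP_1)$;

(ii) $\sum_kG_k\le-2tP_0$;

(iii) $|\Omega_0|\le-(t+\frac12)P_0$.

*Proof:* By (5), $(\check\lambda^k)^T(\delta\check w)^k\le0\le(\check\lambda^{k-1})^T(\delta\check w)^k$. Summation gives
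$$|\langle\check\lambda-\tfrac12\delta\check\lambda,\delta\check w\rangle|\le-\tfrac12\langle\delta\check\lambda,\delta\check w\rangle.$$
The adjoint of $\delta$ satisfies $\delta+\delta^*=\delta^*\delta$. So, for $a$ bounded and $c$ summable,
$$\langle(1+t\delta)a,(1+t\delta)c\rangle=\langle a,c\rangle+2t\langle\delta a,\delta c\rangle.$$
This proves (i). For $t=0$ we have $G_k=0$, and (iii) coincides with (i).

Let $t=1$. Then $\check\lambda^k=\bar\lambda^k+\bar r^k$ and $\bar\lambda^{k-1}=\bar\lambda^k-\bar r^k$, and likewise for $w$. Concavity of $\psi$ and (5) give
$$G_k\le\tfrac12G_{k-1}-(\bar r^k)^T\bar s^k.$$
As $G_k=0$ for $k\le J$, this sums to (ii). Finally,
$$0\le(\check\lambda^k)^T(\bar w^{k-1}-\check w^k)=-2(\bar\lambda^k+\bar r^k)^T\bar s^k,$$
$$0\le(\bar\lambda^{k-1})^T\check w^k-\psi(\bar\lambda^{k-1})=G_{k-1}+2(\bar\lambda^k-\bar r^k)^T\bar s^k.$$
Summing both lines and using (ii) gives $\frac32P_0\le\Omega_0\le-\frac32P_0$. ∎

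We now specify how to combine these inequalities. Call $\alpha(\theta)=\alpha_0+\alpha_1\theta$ and $\gamma(\theta)=\gamma_0+\gamma_1\theta$ *admissible* if $0\le\alpha_0\le1$ and one of the following holds:
$$\begin{aligned}&(t=0)&&\alpha_1=\gamma_1=0,\qquad\gamma_0\ge\tfrac12\alpha_0;\\ &(t=1)&&|\alpha_1|\le2\gamma_1,\qquad\gamma_0-4-\tfrac12\gamma_1\ge\tfrac32|\alpha_0-\tfrac12\alpha_1|.\end{aligned}\tag{11}$$
Associate with them the polynomials
$$\zeta(\theta)=1+\tfrac12\theta\gamma(\theta)-(1-\tfrac14\theta)\alpha(\theta),$$
$$\phi(h,\theta)=(\gamma(\theta)-\tau^2)\big(h+\theta(1+h)\big)+(1-h)(1+\chi^2h)-(1-h^2)\zeta(\theta).$$
An admissible pair is a *certificate* for $H$ if $\zeta(\theta)\ge0$ and $\phi(h,\theta)>0$ for all $\theta\in[0,4]$ and all eigenvalues $h$ of $H$.

*Lemma 5:* Suppose (8) holds and $H$ has a certificate. Then there are constants $c,C>0$ and $\rho>2$, depending only on $H$, $\chi$ and the certificate, such that for all $1\le J<K$,
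$$c\sum_{k=J+1}^K\varepsilon_k^2\le\alpha_0(F_J-F_K)+\rho\big(\Gamma(\lambda^J)-\Gamma(\lambda^K)\big)+C(\varepsilon_J^2+\varepsilon_K^2).\tag{12}$$

*Proof:* Let $\varepsilon=\varepsilon_J+\varepsilon_K$ and $D^2=\sum_{k=J+1}^K\varepsilon_k^2$. Call a term *negligible* if it is $O(\varepsilon D+\varepsilon^2)$. All implied constants depend only on $H$, $\chi$ and the certificate.

*Step 1: linear relations.* Substitute $\check w$, $\check\lambda$ and their differences into (6) and (7). The defect is zero for $J<k\le K$, and it is a constant of norm $O(\varepsilon)$ on each of the two remaining half-lines. Averaging gives
$$R^T\bar w=R^T\bar r+e_R,\qquad Z^T(\bar\lambda-\bar s)=HZ^T(\bar w-\bar r)+Z^Tq+e_Z.\tag{13}$$
The error $e=(e_R,e_Z)$ satisfies $\|\delta e\|=O(\varepsilon)$. Also $\|e^k\|=O(\varepsilon)$ for all $k$, and $\|e^k\|=O(2^{J-k}\varepsilon)$ for $J<k\le K$. The sequence $(\bar r,\bar s)$ has norm at most $D$, vanishes up to $J$ and decays geometrically after $K$. Hence $\sum_k\|e^k\|\|(\bar r^k,\bar s^k)\|$ is negligible.

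*Step 2: two inequalities.* Apply Lemma 3 to $\bar\lambda^{k-1}$, $\bar\lambda^k$ and $\bar w^k$, and sum over $k$. By (13), Lemma 4(ii) and Young's inequality, up to a negligible term,
$$\|R^T\bar r\|^2-\tau^2\|Z^T\bar r\|^2+4tP_0\le2\big(\Gamma(\lambda^J)-\Gamma(\lambda^K)\big).\tag{14}$$
Lemma 4 and (11) also give
$$\alpha_0\Omega_0+\alpha_1\Omega_1+(\gamma_0-4t)P_0+\gamma_1P_1\le0.\tag{15}$$
For $t=0$ this is immediate. For $t=1$ the left side is the sum of the two nonpositive expressions
$$\tfrac{\alpha_1}2(\Omega_0+2\Omega_1)+\tfrac{\gamma_1}2(P_0+2P_1),\qquad(\alpha_0-\tfrac{\alpha_1}2)\Omega_0+(\gamma_0-4-\tfrac{\gamma_1}2)P_0.$$

*Step 3: diagonalization.* Choose $Z$ so that $H$ is diagonal, and split every inner product along $R$ and the columns $z$ of $Z$.

For the range space put $x_R=R^T\bar r$. By (13), $R^T\bar s=\delta x_R$ up to a sequence of norm $O(\varepsilon)$. Summation by parts shows that the contribution to $\Omega_0$ is, up to a negligible term,
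$$\big[\lambda^TRR^Tw\big]_J^K-\langle x_R,(1-\tfrac12\delta)x_R\rangle.$$

For a column $z$ with eigenvalue $h$, put $x_z=(1+h\delta)^{-1}z^T\bar s$. The inverse is bounded on $\ell^2$, because $|1+h\delta|^2=1+\theta h(1+h)>0$ by (8). Differencing (13) gives $z^T\bar r=(h+\delta)x_z$ up to a sequence of norm $O(\varepsilon)$. Substituting (13) for $z^T\bar\lambda$ shows that the contribution to $\Omega_0$ is, up to a negligible term,
$$\big[\tfrac h2(z^Tw)^2+(z^Tq)(z^Tw)\big]_J^K+(1+\tfrac h2)\|z^T\bar s\|^2-(h+\tfrac12)\langle z^T\bar r,z^T\bar s\rangle.$$

The boundary terms in square brackets add up to $F_K-F_J$. By Parseval's identity, the remaining terms are integrals of the squared Fourier transforms of $x_R$ and $x_z$ against the following weights, again up to negligible terms.

| Quantity | Range space | Null space direction with eigenvalue $h$ |
|---|---|---|
| $\Vert\bar r\Vert^2$ | $1$ | $h^2+\theta(1+h)$ |
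| $P_0$ | $\theta/2$ | $h+\theta(1+h)^2/2$ |
| $\Omega_0-(F_K-F_J)$ | $-(1-\theta/4)$ | $(1-h^2)(1-\theta/4)$ |

The weights of $P_1$ and $\Omega_1$ are $\theta$ times those in the last two rows. For $\Omega_1$ this follows from $(1-\bar\delta/2)\delta=\mathrm i\sin\omega$ and $\sin^2\omega=\theta(1-\theta/4)$.

*Step 4: positivity.* Add $1+\eta$ times (14) to (15). The range space weight becomes $\zeta(\theta)+\eta(1+2t\theta)$, and the null space weights become $\phi(h,\theta)+O(\eta)$. For small $\eta>0$ all of them are bounded below by a positive constant. Moreover,
$$D^2=O\Big(\|x_R\|^2+\sum_z\|x_z\|^2+\varepsilon^2\Big).$$
Absorbing the terms $O(\varepsilon D)$ by Young's inequality gives (12) with $\rho=2(1+\eta)$. ∎

We can now drop the assumption that the bounds are finite.

*Theorem 1:* Suppose Assumptions 1 and 2 and (8) hold, and $H$ has a certificate. Then, from every initial point, (4) converges R-linearly to a fixed point. The common limit of $y^k$ and $w^k$ is a KKT point of (1).

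*Proof:* First let the bounds be finite, and let $x^k$ attain the minimum in $\Gamma(\lambda^k)$. Then
$$F_k+\Gamma(\lambda^k)=f(ZZ^Tw^k)+(Z^T\lambda^k)^TZ^T(x^k-w^k),$$
which is bounded by Lemma 1. Since $\rho\ge\alpha_0$, $\Gamma\ge0$ and $\varepsilon_K$ is bounded, the right side of (12) is bounded above in $K$. Thus $\varepsilon_k\to0$. Take $J=1$ and let $K\to\infty$. Lemma 2 and (9) with $x=0$ give
$$c\sum_{k\ge2}\varepsilon_k^2\le\alpha_0(F_1-f^*)-\rho(\lambda^1)^Tw^1+C\varepsilon_1^2.\tag{16}$$

For a general box, fix $K$. Replace the infinite bounds in $\mathcal I$ by finite ones, so that the new box contains $0,w^1,\dots,w^K$. The first $K$ iterates are unchanged and the optimal value does not decrease. The constants of Lemma 5 do not depend on the box. So (16), applied to the new problem, bounds $\sum_{k=2}^K\varepsilon_k^2$ independently of $K$. Hence $\sum\varepsilon_k^2<\infty$, and Lemma 2 applies to the original problem.

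Now take $J$ large and $K>J$. Truncate the box as before, keeping also the point $\hat w^J$ of Lemma 2. Then (12), (9) and Lemma 2 give
$$\sum_{k=J+1}^K\varepsilon_k^2\le C'(\varepsilon_J^2+\varepsilon_K^2),$$
with $C'$ independent of $J$ and $K$. Letting $K\to\infty$, the tails $T_J=\sum_{k>J}\varepsilon_k^2$ satisfy $T_J\le C'(T_{J-1}-T_J)$, so they decay geometrically. The iterates therefore converge R-linearly, and their limit is a fixed point by continuity. ∎

## V. Critical Step-size

We return to the unscaled data and construct certificates for $H=\tilde Q/\beta$.

*Theorem 2:* Suppose Assumptions 1–3 hold. The conclusion of Theorem 1 holds in each of the following cases:

(i) $\beta>\max\{2\chi^2\sigma,\ \chi\sqrt{\sigma L}\}$;

(ii) $\chi\ge3$ and $\beta>\max\{(\chi^2+\frac13)\sigma,\ \chi\sqrt{\sigma L}\}$;

(iii) $\chi\ge3$, $L\le(\chi^2-1)\sigma$ and $\beta>\chi^2\sigma$.

*Proof:* Condition (8) holds in all three cases.

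In (i) and (ii), choose $\nu$ slightly larger than $\sigma/\beta$, so that every eigenvalue of $H$ satisfies $-\nu<h<1/(\chi^2\nu)$. We may also require $1/\nu\ge2\chi^2$ in (i) and $1/\nu\ge\chi^2+\frac13$ in (ii). Put
$$\alpha_0=1,\qquad\gamma_0=1/\nu-\chi^2\nu.$$
Then $\gamma_0-\tau^2=(1+\nu)(1/\nu-\chi^2)>0$, and
$$\phi(h,0)=(1+h/\nu)(1-\chi^2\nu h)>0.$$

*Case (i).* Take $t=0$. The pair is admissible because $\gamma_0\ge\frac32$. We have $\zeta(\theta)=(\frac12\gamma_0+\frac14)\theta\ge0$ and
$$\phi(h,\theta)-\phi(h,0)=\theta(1+h)\big[\gamma_0-\tau^2-(1-h)(\tfrac12\gamma_0+\tfrac14)\big].$$
The bracket increases with $h$. At $h=-\nu$ it equals
$$\frac{(1+\nu)(2-\nu)(1-2\chi^2\nu)}{4\nu}\ge0.$$

*Case (ii).* Here $\nu\le3/28$. Take $t=1$ and
$$\alpha_1=\tfrac12\gamma_0+\tfrac14,\qquad u=\frac{\alpha_1}{2(1-\nu)},\qquad\gamma_1=(1+\nu)u.$$
Then $\frac12\alpha_1\le\gamma_1\le\alpha_1$. Also $\alpha_1>4$, because $\gamma_0>\tau^2\ge8$. Hence (11) holds, since
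$$\gamma_0-4-\tfrac12\gamma_1-\tfrac32(\tfrac12\alpha_1-1)=\tfrac54\alpha_1-\tfrac12\gamma_1-3>0.$$
Expansion gives $\zeta(\theta)=u\theta^2$ and
$$\phi(h,\theta)-\phi(h,0)=\theta\big[(\gamma_0-\tau^2)(1+h)+\gamma_1h\big]+u(1+h)(h+\nu)\theta^2.$$
The bracket increases with $h$. At $h=-\nu$ it equals $(1+\nu)[(1-\nu)(1/\nu-\chi^2)-\nu u]$, which is positive because
$$\nu u\le\frac{2+\nu}{8(1-\nu)}\le\frac{59}{200}<\frac{25}{84}\le\frac{1-\nu}3.$$

*Case (iii).* Now $-\chi^{-2}<h<1-\chi^{-2}$. Put
$$d=\tau^{-2}\le\tfrac18,\qquad u=\frac1{d(1-d)(4-d)},$$
so that $\chi^{-2}=d/(1+d)$. Take $t=1$ and
$$\alpha(\theta)=u(4d-6d^2+2\theta),\qquad\gamma(\theta)=\tau^2+u(1+2d)(\theta-d).$$
Then $0<\alpha_0<1$, $0<\alpha_1\le2\gamma_1$ and $\gamma_0=u(4-6d-d^2)$. The last condition in (11) holds because
$$\gamma_0-4-\tfrac12\gamma_1-\tfrac32|\alpha_0-\tfrac12\alpha_1|=u(2-17d+10d^2-4d^3)\ge\tfrac3{128}u.$$
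Expansion gives $\zeta(\theta)=u(1+d)(\theta-d)^2$. Using $h+\theta(1+h)=(1+h)(\theta-d)+d(1+\chi^2h)$, we obtain
$$\phi(h,\theta)=(1+\chi^2h)\big[1-h+ud(1+2d)(\theta-d)+ud(1+h)(\theta-d)^2\big].$$
The first factor is positive, and the bracket exceeds
$$\frac d{1+d}-\frac{d(1+2d)}{(1-d)(4-d)}>0.$$

In each case we have a certificate, so Theorem 1 applies. ∎

For the converse we use orbits with a constant active set, on which ADMM is a linear recurrence [20].

*Theorem 3:* Fix $A$ and $\mathcal I$ satisfying Assumption 2, and let $\beta>\sigma$. Suppose one of the following holds:

(i) $\beta\le\chi^2\sigma$, or $\chi=1$ and $\beta\le2\sigma$;

(ii) $\chi^2\sigma<\beta<\chi\sqrt{\sigma L}$, $A$ has a zero column, and $n-m\ge2$.

Then some QP with these $A$ and $\mathcal I$ satisfies Assumptions 1–3 and has nonconvergent orbits of (4). These orbits stay arbitrarily close to a strict local minimizer at which LICQ and strict complementarity hold. In case (i), $Q$ can be taken to be a negative multiple of the identity.

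*Proof:* For $S\subseteq\mathcal I$, let $E$ be its coordinate projector and $\mathbf 1_S$ its indicator vector, and put $W=Z^TEZ$. Take $b=0$ and $q=\beta\mathbf 1_S$, with bounds $[0,1]$ on $S$ and $[-1,1]$ on $\mathcal I\setminus S$. The feasible set is compact, and the origin is a strictly complementary KKT point.

Suppose that, for some $\omega\in(0,\pi]$ and $\xi\ne0$,
$$\big(H+W/\delta+\delta(I-W)\big)\xi=0,\tag{17}$$
with $\xi$ real if $\omega=\pi$. Put $v^k=\eta\exp(\mathrm i\omega k)Z\xi$ and
$$y^k=\operatorname{Re}v^k,\qquad w^k=(I-E)y^k,\qquad\lambda^k=\mathbf 1_S-E\operatorname{Re}(v^k/\delta).$$
Then $Ay^k=0$ and $\lambda^k-\lambda^{k-1}=w^k-y^k$. Equation (17) gives (7), and (5) holds for small $\eta>0$. So these sequences form an orbit of (4), and they do not converge.

It remains to solve (17). Let $p=\chi^{-2}$. Since $1/\delta=1-\delta/\theta$,
$$p/\delta+(1-p)\delta=p-\mu\delta,\qquad\mu:=p/\theta-(1-p).$$

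*Case (i).* Let $S$ attain the maximum in (2), and let $\xi$ be an eigenvector of $W$ for its eigenvalue $p$. Take $Q=\beta hI$. If $p\le\frac45$, then (17) holds with $\theta=p/(1-p)$ and $h=-p$. If $p>\frac45$, it holds with $\theta=4$ and $h=-(4-3p)/2$. In both cases $-p\le h<0$, and $h=-\frac12$ when $\chi=1$. Thus Assumption 3 holds. The origin is a nondegenerate vertex with positive multipliers, hence a strict local minimizer.

*Case (ii).* Let column $j$ of $A$ vanish, and take the $j$-th unit vector as a column of $Z$. Every regular set contains $j$. Remove $j$ from a set attaining the maximum in (2) to obtain $S$. Then $W$ has the eigenvalue $p$ and the simple eigenvalue $0$. In an orthonormal basis of corresponding eigenvectors, in that order, let
$$H=\begin{pmatrix}a&g\\ g&d\end{pmatrix}.$$
Let $H$ vanish on the orthogonal complement of this plane, and take $Q=\beta ZHZ^T$.

Choose $0<\nu<\sigma/\beta$ with $p/\nu<L/\beta$, which is possible because $\beta<\chi\sqrt{\sigma L}$. Note that $\nu<p\le1$. For small $\theta>0$ we have $\mu>0$, and we set
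$$a=p/\nu-\nu>0,\qquad d=\frac{a+(1-p)\theta}\mu>0,\qquad g=\sqrt\mu\,|d+\delta|.$$
Then $a+p-\mu\delta=\mu(d+\bar\delta)$. On the plane, the matrix in (17) has determinant $\mu|d+\delta|^2-g^2=0$.

As $\theta\to0$, we have $d=O(\theta)$ and $g^2=\mu(d^2+d\theta+\theta)\to p$. The eigenvalues of the block therefore tend to $-\nu$ and $p/\nu$, and Assumption 3 holds for small $\theta$. LICQ holds because $S$ is contained in a regular set. Since $d>0$, $H$ is positive on $\ker W$, which is the second-order sufficient condition at the origin. ∎

Define the *critical step-size* $\beta_c(\chi,\sigma,L)$ as the least $\beta_0\ge\sigma$ with the following property. For every $\beta>\beta_0$, the iteration (4) converges from every initial point on every QP that satisfies Assumptions 1–3 and has condition number $\chi$.

*Theorem 4:* Let $\chi\ge1$, $\sigma>0$, $L\ge0$ and $\bar\beta=\max\{\chi^2\sigma,\chi\sqrt{\sigma L}\}$. Then $\bar\beta\le\beta_c\le2\bar\beta$. Moreover:

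(i) if $L\ge4\chi^2\sigma$, then $\beta_c=\chi\sqrt{\sigma L}$;

(ii) if $\chi\ge3$ and $|L/\sigma-\chi^2|\ge1$, then $\beta_c=\bar\beta$;

(iii) if $\chi\ge3$, then $\beta_c\le\bar\beta+\sigma/3$;

(iv) if $\chi=1$, then $\beta_c=\max\{2\sigma,\sqrt{\sigma L}\}$.

*Proof:* The matrix $A=(1,\,-\tau,\,0)$ with $\mathcal I=\{2,3\}$ has condition number $\chi$ and a zero column. Theorem 3 therefore gives all the lower bounds.

Theorem 2(i) gives $\beta_c\le2\bar\beta$ and the upper bounds in (i) and (iv). Theorem 2(ii) gives (iii). It also gives (ii) when $L\ge(\chi^2+1)\sigma$, because $\chi^2(\chi^2+1)\ge(\chi^2+\frac13)^2$. Theorem 2(iii) gives (ii) when $L\le(\chi^2-1)\sigma$. ∎

When $\chi\ge3$ and $L\le(\chi^2-1)\sigma$, Theorems 2(iii) and 3(i) say more: the threshold $\chi^2\sigma$ is exact for each individual pair $(A,\mathcal I)$. In particular, fix any constraints with $\chi\ge3$ and let $\beta>L>0$. Then ADMM converges globally on all QPs that satisfy Assumption 1 and $\|\tilde Q\|\le L$ if and only if $\beta>\chi^2L$.

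## VI. Model Predictive Control

In general $\chi$ is NP-hard to approximate [21], but it is explicit for MPC with input bounds only. Consider
$$\begin{aligned}\min\ &\sum_{j=0}^{N-1}\ell_j(x_{j+1},u_j)\\ \text{s.t. }&x_{j+1}=\mathsf Ax_j+\mathsf Bu_j,\quad u_j\in\mathcal U,\quad j=0,\dots,N-1,\end{aligned}\tag{18}$$
where $x_0$ is given and $\mathcal U$ is a nonempty compact box. Each $\ell_j$ is quadratic, possibly with linear terms, and its Hessian has spectrum in $[-\sigma,L]$. As in [1], the states are kept as variables.

Let $G_N$ be the block lower triangular Toeplitz matrix with blocks $\mathsf B,\mathsf{AB},\dots,\mathsf A^{N-1}\mathsf B$, and let $g_N=\|G_N\|$.

*Corollary 1:* Suppose $g_N^2\ge\max\{8,L/\sigma\}$ and $\beta>\sigma$. Then (4) converges on (18) for all such costs, boxes, initial states and initial iterates if and only if
$$\beta>(1+g_N^2)\sigma.$$

*Proof:* Let $\mathcal I$ index the inputs. The null space of the dynamics is $\{(G_Nu,u)\}$. So Assumption 2 holds, $\mathcal I$ is the only regular set, and
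$$\chi^2=\max_{u\ne0}\frac{\|G_Nu\|^2+\|u\|^2}{\|u\|^2}=1+g_N^2.$$
Assumption 1 holds by compactness, and Assumption 3 holds because $Z$ is orthonormal. Sufficiency follows from Theorem 2(iii). Necessity follows from Theorem 3(i), whose QP has the form (18). ∎

If $\mathsf A$ is Schur stable, then $g_N$ is at most the $H_\infty$ norm of $(zI-\mathsf A)^{-1}\mathsf B$. By Theorem 2(i), a single step-size then serves every horizon. If $\mathsf A$ has a controllable eigenvalue $\mu$ with $|\mu|>1$, then $g_N\ge\|\mathsf A^{N-1}\mathsf B\|$ grows at least like $|\mu|^N$. The step-size needed in the worst case then grows at least like $|\mu|^{2N}$, although the spectrum of the reduced Hessian stays in $[-\sigma,L]$.

## VII. Conclusion

For indefinite QPs with equalities and bounds, the geometric mean used in [1] to tune ADMM reappears as a limit of stability. Multiplied by the condition number of the constraints, it is the exact worst-case threshold when $L\ge4\chi^2\sigma$. For $\chi\ge3$ it is exact already when $L\ge(\chi^2+1)\sigma$, and the threshold is $\chi^2\sigma$ when $L\le(\chi^2-1)\sigma$.

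We have not determined the exact value in two regions. One is $\chi\ge3$ with $|L/\sigma-\chi^2|<1$, where our bounds differ by at most $\sigma/3$. The other is $1<\chi<3$ with $L<4\chi^2\sigma$, where they differ by at most a factor of two. The exact threshold at large $L$ for an individual matrix without a zero column also remains open.
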